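# The Possible Effects of Replay Memory Size in Noise-Free Linear TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a replay memory is known to matter, and it is still set by trial and error. Liu and Zou showed on a solvable example that learning speed can rise and then fall with this size, and they proposed a rule for adapting it online. Which dependences on the memory size are possible? Can an adaptive rule match the best size? We study both questions for on-policy linear TD(0) with replay of complete episodes, no model mismatch and no noise.

For uniform replay on periodic streams, we measure speed relative to unlimited memory. Every continuous curve with values in $[0,1/(1-\gamma^2)]$ is approximated arbitrarily well by the speed curve of a five-dimensional problem. This ceiling is sharp: for small step sizes, no memory size halves the error more than $1.04/(1-\gamma^2)$ times faster than unlimited memory.

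Next, consider any rule that eventually discards each transition, as that of Liu and Zou does. In some three-dimensional environment it keeps 99% of its error forever, while one of two fixed sizes removes 99%. The environment is a fixed stream if the rule is deterministic, and observes the agent otherwise. In contrast, keeping everything matches every schedule of memory sizes on every stream, in the worst case over initial errors. For step sizes at most $1/2$, it needs twice the time and a minibatch larger by $1/(1-\gamma^2)$ times logarithmic factors.

## 1 Introduction

An agent that uses experience replay stores its recent transitions and trains on random draws from them (Lin, 1992). The technique is a standard part of deep reinforcement learning (Mnih et al., 2015). The capacity of the buffer can change the outcome of training considerably (Zhang and Sutton, 2017; Fedus et al., 2020).

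Liu and Zou (2017) showed that this sensitivity needs neither deep networks nor a wrong model. Their LineSearch game has a linear value function and noise-free rewards, yet an intermediate memory size can learn fastest. They proposed adaptive experience replay (aER), which enlarges or shrinks the buffer according to the TD errors of its oldest transitions.

Their work suggests a general picture, in which speed has a single peak as a function of memory size and a local signal leads the agent to that peak. We determine how much of this picture holds for general linear problems.

**Contributions.** We analyze the sampled algorithm, for on-policy linear TD(0) on complete episodes with no mismatch and no noise. Write $H=1/(1-\gamma^2)$.

- *All speed curves.* On periodic streams, a continuous curve of speed relative to unlimited memory can be approximated at all step sizes and accuracies exactly when its values lie in $[0,H]$ (Theorems 1 and 2, Corollary 3). There is no constraint on its shape. For asymptotic rates the ceiling can fail, but a small random change of basis restores it up to a logarithm (Theorem 4).
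- *A limit on adaptation.* No rule that eventually discards each transition can compete with the better of two fixed sizes, whatever its computing budget or prioritization scheme (Theorem 5). Against randomized rules, the environment is allowed to observe the agent. The result applies to aER.
- *A rule that does compete.* With twice the time and a larger minibatch, never discarding matches every schedule of sizes on every stream, in the worst case over initial errors (Theorem 6).

**Related works.** Lim and Lee (2024) bound the error of tabular TD with replay in terms of buffer size and mixing time. Bresler et al. (2020) prove that replay speeds up regression on Gaussian autoregressive data. Mahdaviyeh et al. (2025) show that forgetting in continual linear regression can be non-monotonic in the amount of replay. These papers give bounds and examples. We know of no earlier description of the full set of speed curves.

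Maity et al. (2026) give guarantees for adaptive memory when the model changes over time, whereas our target never changes. Knoblauch et al. (2020) show that optimal continual learning needs perfect memory. Our impossibility result uses a much weaker benchmark, namely two finite buffers.

Several tools are borrowed. Lemma 1 combines the positivity argument of Tsitsiklis and Van Roy (1997) with the standard inequality for sectorial forms (Kato, 1966). Lemma 2 is a quantitative form of the necessity of persistent excitation (Anderson, 1977). Moving a vector almost without loss by slowly turning projections is classical (Aharonov and Vardi, 1980). The same effect underlies catastrophic forgetting in Evron et al. (2022), and is related to the slow decay studied by Chitour et al. (2020). Theorem 4 is a smoothed analysis in the sense of Spielman and Teng (2004), and uses a Cartan-type estimate (Levin, 1996). The new device here is a data pattern that acts as a projection only for memories above a chosen size.

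## 2 A Dynamical System Model of Replay

Fix a discount factor $\gamma\in[0,1)$, a step size $\alpha\in(0,1)$ and a minibatch size $m\ge1$. An *episode* is a list of features $\phi_1,\dots,\phi_h\in\mathbb R^d$ of norm at most one, followed by the terminal feature $\phi_{h+1}=0$. Its rewards are $r_i=(\phi_i-\gamma\phi_{i+1})^\top\theta^*$, so the weights $\theta^*$ fit every transition exactly. A *stream* is a sequence of episodes of a common length $h$.

In each round one episode enters the buffer, which keeps the latest $N$ episodes. The agent then makes $m$ TD updates, each on a transition $(\phi,\phi')$ drawn uniformly from the buffer. The error $e=\theta-\theta^*$ obeys

$$e^+=e-\alpha\,\phi\,(\phi-\gamma\phi')^\top e. \tag{1}$$

The *buffer matrix* $A$ is the average of $\phi(\phi-\gamma\phi')^\top$ over the buffer. Averaging (1) and passing to continuous time gives $\dot e=-m\alpha A(t)e$, an ODE of the kind that Liu and Zou study. Their main setting, $\gamma=0$ along a given trajectory, is the case $h=1$. For $\gamma>0$ our model differs from theirs in using on-policy targets and complete episodes.

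Write $q(v)=\operatorname{Re}v^*Av$ for $v\in\mathbb C^d$.

**Lemma 1.** *For any buffer of complete episodes, the average of $|(\phi-\gamma\phi')^\top v|^2$ is at most $2q(v)$, and*

$$|w^*Av|^2\le H\,q(v)\,q(w).$$

*The form $q$ is positive definite if the stored features span $\mathbb R^d$.*

Expanding the square in (1) therefore gives, conditionally on the past,

$$\mathbb E|e^+|^2\le |e|^2-2\alpha(1-\alpha)\,q(e). \tag{2}$$

The next lemma is a converse: a direction that is rarely replayed cannot be learned.

**Lemma 2.** *Start from a unit error $v$ and make $n$ updates, with buffers of complete episodes that may depend on the past. Let $q_k$ be the form used at update $k$. Put $K=\alpha\sum_k\mathbb E\,q_k(v)$, and let $\rho^2$ be the final mean squared error. Then*

$$\frac{1-\rho}{1+\rho}\le\frac{HK}{2(1-\alpha)}.$$

Both lemmas are proved in Appendix A.

For a fixed size $N$, a stretch of rounds multiplies $e$ by a random *transfer matrix* $M$. We use the norm

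$$\|M\|=\max_{|e|=1}\big(\mathbb E|Me|^2\big)^{1/2}.$$

It is submultiplicative for independent factors, and $\|\mathbb EM\|\le\|M\|$. Every transfer matrix has norm at most one by (2). Approximation errors therefore add when we multiply the matrices of consecutive stretches.

## 3 Analysis of Memory Effects

**Model setup.** In this section the stream is periodic, its features span $\mathbb R^d$, and the buffer is already full. Unlimited memory, $N=\infty$, means uniform sampling from a whole period. This is the limiting sampling distribution as $N$ grows.

For $\varepsilon\in(0,1)$, the *learning time* $T_\varepsilon(N)$ is the least $T$ such that every stretch of $T$ rounds has $\|M\|\le\varepsilon$. The *relative speed* is

$$s_\varepsilon(N)=T_\varepsilon(\infty)/T_\varepsilon(N).$$

**Effects of too much memory.** The advantage of a finite memory over an unlimited one is bounded independently of the problem.

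**Theorem 1.** *For every periodic stream as above and every $N$,*

$$T_\varepsilon(\infty)\le1+\frac{c(\varepsilon)\,H}{(1-\alpha)^2}\,T_\varepsilon(N),\qquad c(\varepsilon)=\frac{(1+\varepsilon)\ln(1/\varepsilon)}{2(1-\varepsilon)}.$$

Here $c(1/2)<1.04$, and $c(\varepsilon)\to1$ as $\varepsilon\to1$. The dimension, the period and the conditioning of the features do not enter. The proof is in Appendix A.

**Effects of memory size.** Below the ceiling $H$, every shape occurs.

**Theorem 2.** *Fix $\gamma,\alpha,m,\varepsilon$, a tolerance $\delta>0$, and a continuous function $f:[0,1]\to[0,H]$. For every sufficiently large $L$ there is a periodic stream in $\mathbb R^5$ such that*

$$|s_\varepsilon(N)-f(N/L)|\le\delta\qquad\text{for all }N=1,\dots,L.$$

For fixed $\gamma$, call a continuous $f:[0,1]\to\mathbb R$ *attainable* if this conclusion holds, with any dimension allowed, for all $\alpha,m,\varepsilon,\delta$.

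**Corollary 3.** *A continuous function $f$ is attainable if and only if $0\le f\le1/(1-\gamma^2)$.*

Thus the speed can have any number of peaks, in any relative positions. An intermediate size can also be arbitrarily slower than both a smaller size and a larger one.

The mechanism uses two nearly parallel features, $z$ and $z\cos\kappa+a\sin\kappa$, that arrive some time apart. A buffer that holds one at a time learns almost nothing about the direction $a$. A buffer that holds both for long enough removes the error along $a$. We call this pattern a *gate*.

A sequence of gates with growing delays and slowly turning directions rotates the error without shrinking it. Each memory size follows the rotation until the delay exceeds its capacity, and so stops at an angle of our choice. A final projection converts that angle into progress. Appendix B gives the proof.

**Nonzero discount factor.** Gates alone cannot make a finite memory beat an unlimited one in this construction. The factor $H$ comes from bootstrapping. Features that circle in a plane give the buffer matrix a skew part, which carries error from a weakly excited direction into a strongly excited one. If the sense of rotation reverses from time to time, a long memory averages the skew part away. A short memory keeps it and learns up to $H$ times faster.

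**High accuracy.** The constant $c(\varepsilon)$ grows as $\varepsilon\to0$, so Theorem 1 does not compare asymptotic rates. Let $M_T$ be the transfer matrix of the first $T$ rounds, and let $\lambda(N)=\lim -T^{-1}\ln\|M_T\|$, with $T$ running through multiples of the period.

**Theorem 4.** *Let $\alpha\le1/2$.*

*(a) The ratio $\lambda(1)/\lambda(\infty)$ is unbounded over periodic streams in $\mathbb R^2$.*

*(b) Fix a periodic stream, a size $N$, and $\sigma,\delta\in(0,1/2]$. Replace each feature $\phi$ by $P^{1/2}\phi$, where $P$ is uniform among symmetric matrices with $(1-\sigma)I\preceq P\preceq I$. With probability at least $1-\delta$,*

$$\lambda(N)\le C\,H\,\ln\!\Big(\frac{2d}{\sigma\delta}\Big)\,\lambda(\infty),$$

*where $C$ is an absolute constant.*

The perturbation leaves the class of representable value functions unchanged. So gains far above $H$ require a finely tuned basis. The proof is in Appendix D.

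## 4 Adaptive Memory Size Algorithms

We now allow arbitrary streams and start from an empty buffer.

**Algorithm description.** One-step episodes ($h=1$) suffice for our negative result, which therefore holds for every $\gamma$. In each round, a *replay rule* receives the new transition and may permanently discard any stored ones. It then makes any finite number of updates

$$e^+=e-\beta\sum_i p_i\,\phi_i\phi_i^\top e, \tag{3}$$

where $\beta\in[0,2]$ and $p$ is a probability vector on the stored transitions. All choices may depend on the whole history and on random bits. This covers sampled updates, expected updates, prioritized replay (Schaul et al., 2016) and learned priorities.

A rule is *forgetful* if, against every environment, it almost surely discards each transition sooner or later. Every bounded first-in-first-out buffer is forgetful. So is the rule that keeps the latest 99% of its history. So is aER, although its buffer has no size limit (Appendix C).

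**Performance of forgetful rules.**

**Theorem 5.** *Fix $\alpha$, $m$ and $\delta\in(0,1/2]$. There is a size $L$ with the following property. For every forgetful rule and every unit initial error in $\mathbb R^3$, some environment almost surely produces a stream on which:*

1. *the error of the rule has norm at least $1-\delta$ forever;*
2. *uniform replay with one of the fixed sizes $N=1$ and $N=L$ reaches $\|M\|\le\delta$ in finite time.*

*The environment observes the current weights and buffer of the rule. If the rule is deterministic, the stream can be fixed in advance.*

**Intuition.** The environment keeps offering a gate whose axis is slightly ahead of the rule's error. If the rule uses these gates, its error is rotated with almost no loss, and it drifts away from the error of the size-1 learner. A projection that spares the rule then removes the size-1 error. If the rule does not use them, the offers continue, and the size-$L$ learner gains a little from each one. Appendix C handles all intermediate behavior with one potential function.

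**Performance of unlimited memory.** A *schedule* samples uniformly from the latest $N_t$ episodes in round $t$. The size $N_t\le t$ may depend on the past, on the initial error and on the entire stream.

**Theorem 6.** *Fix any stream. Suppose that, from each unit initial error, some schedule with minibatch size $m$ reaches root mean squared error at most $\varepsilon<1$ after $T$ rounds. Then keeping every episode gives $\|M\|\le\varepsilon$ after $2T$ rounds, with the same step size and any minibatch size*

$$m'\ge\frac{2c(\varepsilon)\,H\,(1+\ln T)}{(1-\alpha)^2}\,m.$$

The proof is in Appendix A. By Theorem 5, no allowance of extra time or computation gives a deterministic forgetful rule such a guarantee.

**Additional considerations.** With only two competing sizes, the environment in Theorem 5 has to observe a randomized rule. Otherwise the rule could toss a coin between the two. We do not know how well a randomized forgetful rule can compete with many sizes on a stream fixed in advance.

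## 5 Discussion

Within the model studied here, the single peak found in LineSearch is one of arbitrarily many possible shapes. What holds in general is a bound on the benefit of forgetting, and that bound is the effective horizon $1/(1-\gamma^2)$. Keeping too much has a bounded cost, while discarding can prevent learning altogether.

Our constructions are worst cases and do not contradict the experimental success of aER. They show that a guarantee for such a rule needs assumptions on the order of the data. Observation noise, model mismatch and off-policy control are outside our analysis. Each could give forgetting a further benefit, and it would be useful to know the ceiling in those settings.

## Appendix A. Bounds on the benefit of forgetting

**Proof of Lemma 1.** Stack the $n$ stored features as the rows of $\Phi$. Let $S$ be the shift to the next state within each episode, with value zero at terminal states. Then $\|S\|\le1$ and $A=\Phi^\top B\Phi/n$, where $B=I-\gamma S$. We have

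$$B+B^\top=B^\top B+I-\gamma^2S^\top S\succeq B^\top B+(1-\gamma^2)I.$$

This proves the first and last claims.

Write $B=R+W$ with $R$ symmetric and $W$ skew. For a complex unit vector $y$, the number $y^*By$ lies in the disc of radius $\gamma$ about $1$. Hence

$$|y^*Wy|\le\frac{\gamma}{\sqrt{1-\gamma^2}}\;y^*Ry.$$

The matrix $W'=R^{-1/2}WR^{-1/2}$ is skew, hence normal, so $\|W'\|^2\le\gamma^2/(1-\gamma^2)$. It follows that $\|I+W'\|^2=1+\|W'\|^2\le H$. Since $B=R^{1/2}(I+W')R^{1/2}$, the middle claim follows. ∎

**Proof of Lemma 2.** Let $e_k$ be the error before update $k$, and let $e$ be the final error. Summing (2) gives

$$\alpha\sum_k\mathbb E\,q_k(e_k)\le\frac{1-\rho^2}{2(1-\alpha)}. \tag{4}$$

By Lemma 1 and the Cauchy–Schwarz inequality,

$$1-\rho\le1-\mathbb E\,v^\top e=\alpha\sum_k\mathbb E\,v^\top A_ke_k\le\Big(HK\,\frac{1-\rho^2}{2(1-\alpha)}\Big)^{1/2}.$$

If $\rho<1$, square and divide by $1-\rho^2$. The case $\rho=1$ is trivial. ∎

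**Proof of Theorem 1.** Let $\mu>0$ be the minimum on the real unit sphere of the form $q$ for a whole period, attained at $v$. By (2), unlimited memory has $\|M\|\le e^{-m\alpha(1-\alpha)\mu T}$ over $T$ rounds. Hence

$$T_\varepsilon(\infty)\le1+\frac{\ln(1/\varepsilon)}{m\alpha(1-\alpha)\mu}.$$

Now take size $N$ and $T=T_\varepsilon(N)$. Averaged over all starting rounds in a period, the quantity $K$ of Lemma 2 equals $m\alpha T\mu$. For some starting round it is at most this average, so

$$\frac{1-\varepsilon}{1+\varepsilon}\le\frac{Hm\alpha T\mu}{2(1-\alpha)}.$$

Eliminating $\mu$ proves the theorem. ∎

**Proof of Corollary 3.** Theorem 2 gives sufficiency. For necessity, note that an update moves $e$ by at most $2\alpha|e|$, and $\mathbb E|e|^2$ never increases. So $T_\varepsilon(N)\ge(1-\varepsilon)/(2m\alpha)$, and Theorem 1 yields

$$0\le s_\varepsilon(N)\le\frac{c(\varepsilon)H}{(1-\alpha)^2}+\frac{2m\alpha}{1-\varepsilon}.$$

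Letting $L\to\infty$ and $\delta\to0$ shows that an attainable $f$ satisfies the same bounds. Now let $\alpha\to0$ and then $\varepsilon\to1$. ∎

**Proof of Theorem 6.** Add up the forms $q$ of the first $T$ individual episodes. Let $\mu$ be the minimum of this sum on the unit sphere, attained at $v$. In any schedule, episode $s$ has weight at most $1/(t-s+1)$ in round $t\ge s$. Starting from $v$, we therefore have $K\le m\alpha(1+\ln T)\mu$. Lemma 2 gives

$$\mu\ge\frac{2(1-\alpha)(1-\varepsilon)}{(1+\varepsilon)Hm\alpha(1+\ln T)}.$$

If nothing is discarded, then $q(e)\ge\mu|e|^2/(2T)$ in rounds $T+1,\dots,2T$. By (2), $\|M\|\le\exp(-m'\alpha(1-\alpha)\mu/2)\le\varepsilon$. ∎

## Appendix B. Construction of the speed curves

### B.1 Gates

A *probe* with feature $\phi\in\mathbb R^3$ is an episode whose first transition is $(\phi,0)$ and whose other transitions, if any, do not involve these three coordinates. All matrices in this subsection act on $\mathbb R^3$.

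Suppose that, during some stretch of rounds, all probes in the buffer lie in a subspace $V$. The updates fix $V^\perp$ pointwise and preserve $V$. Applying (2) on $V$ gives

$$\|M-\Pi_{V^\perp}\|\le\exp\Big(-m\alpha(1-\alpha)\sum_t\lambda_{\min}(A_t|_V)\Big), \tag{5}$$

where $\Pi_{V^\perp}$ is the orthogonal projection.

Take an orthonormal frame $(u,a,z)$, a threshold $x\in(0,1]$ and an angle $\kappa\in(0,\pi/2]$. Put $b=z\cos\kappa+a\sin\kappa$. The *gate with axis $u$* is the following sequence of $4L$ probes:

$$\underbrace{b,\dots,b}_{L},\quad\underbrace{0,\dots,0}_{\lceil xL\rceil},\quad\underbrace{z,\dots,z}_{L},\quad\underbrace{0,\dots,0}_{2L-\lceil xL\rceil}.$$

A buffer of size $N\le L$ holds only zero probes at the end of a gate.

**Lemma 3.** *Let $M$ be the transfer matrix of a gate for a buffer of size $N\le L$ that is initially full of zero probes. Then $Mu=u$. For fixed $h,x,\kappa$ and $g>0$, the following hold as $L\to\infty$, uniformly in $N$ and in the frame.*

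*(a) If $N\ge(x+g)L$, then $\|M-uu^\top\|\to0$.*

*(b) If $N\le xL$, then $\|M-(I-zz^\top)(I-bb^\top)\|\to0$. This limit is within $\kappa$ of $I-zz^\top$.*

*Proof.* All probes lie in $V=u^\perp$, so $Mu=u$.

For (a), consider round $L+\lceil xL\rceil+j$ with $gL/4\le j\le gL/2$. The buffer holds $j$ copies of $z$ and $N-\lceil xL\rceil-j$ copies of $b$. For large $L$, both counts are at least $gL/4$, so

$$A_t\succeq\frac g{4h}(bb^\top+zz^\top).$$

The right side is positive definite on $V$ and does not depend on $L$. The number of such rounds tends to infinity, so (5) proves (a).

For (b), the buffer never holds $b$ and $z$ together. Each probe stays for $N$ rounds, with weight $1/(hN)$ in each. Apply (5) to the span of $b$ and then to the span of $z$. Each time the sum in (5) equals $L/h$. Finally, $\|(I-zz^\top)bb^\top\|=\sin\kappa\le\kappa$. ∎

A gate with $x=1$ and $\kappa=\pi/2$ is called a *filter*. By (b), its transfer matrix tends to $uu^\top$ for all $N\le L$.

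### B.2 Proof of Theorem 2

After changing $f$ by at most $\delta/2$, we may assume that it is Lipschitz and that $0<\min f\le\max f<H$. Put $f_N=f(N/L)$ for $N\le L$, and $f_\infty=1$.

**Reduction to one period.** Given small $\ell,\eta>0$, we construct, for every large $L$, a stream of some period $\tau$. Its one-period transfer matrices $M^{(N)}$ will satisfy

$$e^{-\ell(f_N+\eta)}\le\operatorname{spr}\big(\mathbb EM^{(N)}\big)\le\|M^{(N)}\|\le e^{-\ell(f_N-\eta)} \tag{6}$$

for all $N\in\{1,\dots,L,\infty\}$. Here $\operatorname{spr}$ is the spectral radius.

This suffices. The norm over $k$ whole periods lies between the $k$th powers of the outer terms of (6), and any $(k+1)\tau$ consecutive rounds contain $k$ whole periods. Therefore

$$\frac{\ln(1/\varepsilon)}{\ell(f_N+\eta)}-1\le\frac{T_\varepsilon(N)}\tau\le\frac{\ln(1/\varepsilon)}{\ell(f_N-\eta)}+2.$$

For sufficiently small $\ell$ and $\eta$, this gives $|s_\varepsilon(N)-f_N|\le\delta/2$ for all $N\le L$.

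We split $\mathbb R^5=\mathbb R^3\oplus\mathbb R^2$. Each episode has one feature in $\mathbb R^3$, then a zero feature, and then $h-2$ features in $\mathbb R^2$. The episode is thus a probe, and all transfer matrices are block diagonal. The norm of such a matrix is the larger of its two block norms. We will choose $h$ first, then a large integer $n$, and finally $L$.

**The first three coordinates.** Let $z=(0,0,1)$ and $u(\psi)=(\cos\psi,\sin\psi,0)$. Define $\Theta:[0,1]\to(0,\pi/2)$ by

$$\cos\Theta(y)=e^{-\ell f(y)}.$$

Extend it linearly to $[-1,0]$ with $\Theta(-1)=0$. The extension is Lipschitz because $f$ is Lipschitz and bounded away from zero. Put $u_i=u(\Theta(i/n))$. One period consists of the following gates, all using the vector $z$:

1. filters with axes $u_{-n},\dots,u_0$;
2. for $i=1,\dots,n$, a gate with axis $u_i$, threshold $i/n$ and angle $\kappa=n^{-2}$;
3. a filter with axis $u_{-n}=u(0)$.

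Thus $\tau=8(n+1)L$.

Fix $N\le L$ and choose $j$ with $j/n<N/L\le(j+1)/n$. Apply Lemma 3 with $g=1/n$. Up to errors that vanish as $L\to\infty$, the gates act as follows.

- Gates $i<j$ project onto their axes. Consecutive axes differ by $O(1/n)$, so each projection after the first loses a fraction $O(n^{-2})$ of the length.
- Gate $j$ fixes $u_j$ and has norm at most one. It therefore maps $u_{j-1}$ to within $O(1/n)$ of $u_j$, in root mean square.
- Each gate $i>j$ is within $n^{-2}$ of $I-zz^\top$, which fixes $u_j$.
- The last filter projects onto $u(0)$.

Consequently the first block $M_1$ satisfies

$$\big\|M_1-e^{-\ell f_N}u(0)u(0)^\top\big\|\le C/n+o(1), \tag{7}$$

uniformly in $N\le L$, with $C$ depending only on $\Theta$. The same bound holds for $\mathbb EM_1$. By uniform continuity of the spectral radius on bounded sets, both $\|M_1\|$ and $\operatorname{spr}(\mathbb EM_1)$ can be made as close to $e^{-\ell f_N}$ as we wish.

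For $N=\infty$, the first block of the buffer matrix is positive definite and does not depend on $L$. Hence $\|M_1\|\to0$.

**The last two coordinates.** Let $\xi=\arccos\gamma$ and $w_i^\pm=(\cos i\xi,\pm\sin i\xi)$. The last $h-2$ features of an episode are $Dw_1^\pm,\dots,Dw_{h-2}^\pm$, where $D=\operatorname{diag}(d_1,d_2)$. We use the plus sign in the first half of the period and the minus sign in the second.

The second block of an episode's matrix is $DB^\pm D$. The matrices $B^\pm$ do not depend on $D$, and differ only in the signs of their off-diagonal entries. The average of $w_i^+(w_i^+)^\top$ tends to $I/2$, so as $h\to\infty$,

$$B:=B^+\longrightarrow\frac12\begin{pmatrix}1-\gamma^2&-\gamma\sqrt{1-\gamma^2}\\ \gamma\sqrt{1-\gamma^2}&1-\gamma^2\end{pmatrix},\qquad H':=\frac{\det B}{B_{11}B_{22}}\longrightarrow H.$$

Fix $h$ so that $B_{11},B_{22}>0$ and $H'>\max f$. Define $d_1,d_2>0$ by

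$$m\alpha\tau d_1^2B_{11}=\ell,\qquad d_2^2=L^{-1/2}.$$

As $L\to\infty$, we have $d_2\to0$, $d_1/d_2\to0$ and $\tau d_2^2\to\infty$.

Sampling noise vanishes in this block. To see this, start from a unit error in $\mathbb R^2$. The vectors $e_{k+1}-(I-\alpha A_k)e_k$ are martingale differences. By Lemma 1, their second moments are at most $2\alpha^2d_2^2\,\mathbb E\,q_k(e_k)$. The deviation of the final error from its mean is the sum of these differences, each multiplied by a deterministic contraction. By (4), over any stretch of rounds,

$$\|M-\mathbb EM\|^2\le\frac{\alpha d_2^2}{1-\alpha}\longrightarrow0. \tag{8}$$

For $N=\infty$, the buffer matrix is $\operatorname{diag}(d_1^2B_{11},d_2^2B_{22})$. By (8), the second block $M_2$ tends to $\operatorname{diag}(e^{-\ell},0)$. This proves (6) for $N=\infty$.

For $N\le L$, the buffer matrix equals $DB^\pm D$ during the last $\tau/2-L$ rounds of each half period. Since $d_2^{-2}DB^\pm D\to\operatorname{diag}(0,B_{22})$, its spectral projections tend to the coordinate projections. Its larger eigenvalue is $(1+o(1))d_2^2B_{22}$. Dividing the determinant by this value shows that the smaller one is $(1+o(1))d_1^2B_{11}H'$.

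By (8), the transfer matrix of each of these two stretches tends to

$$\operatorname{diag}\big(e^{-\ell H'(1/2-L/\tau)},\,0\big).$$

The remaining rounds have norm at most one. Hence

$$\|M_2\|\le\exp\Big(-\ell H'\Big(1-\frac1{4n+4}\Big)\Big)+o(1).$$

For large $n$ and $L$ this is less than $e^{-\ell\max f}$. Together with (7), it proves (6) for every $N\le L$. ∎

## Appendix C. Forgetful rules

### C.1 Proof of Theorem 5

Put $p=\delta/5$, and choose $J$ with $\cos^Jp\le p$. Apart from two filters, every gate below has threshold $1/2$ and angle $\kappa=p/(2J)$. There will be at most $2J+2$ gates in all. Using Lemma 3 with $g=1/2$, choose $L$ so large that its limiting errors sum to at most $p$ for both $N=1$ and $N=L$. This choice does not depend on the rule.

**The environment.** Let $v$ be the unit initial error, and let $w$ denote the current error of the rule. After every gate, the environment plays zero probes until the rule has discarded all nonzero ones. This takes finite time because the rule is forgetful. The waiting does not affect the two fixed-size learners.

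The environment begins with $L$ zero probes and a filter with axis $v$. It then plays stages. Let $\psi$ be the angle between $v$ and $w$. While $\psi\le\pi/2-p$ and fewer than $J$ stages have been played, a stage proceeds as follows.

1. Choose an orthonormal frame $(v,v',z)$ with $w=|w|(v\cos\psi+v'\sin\psi)$. Play the gate with frame $(u,a,z)$, where
$$u=v\cos(\psi+p)+v'\sin(\psi+p),\qquad a=v\sin(\psi+p)-v'\cos(\psi+p).$$
Let $w'$ be the rule's error after the subsequent wait.
2. Play a gate with axis $w'/|w'|$, choosing its vector $z$ orthogonal to both $v$ and $w'$.

When the stages end, the environment plays a filter with axis $w/|w|$ and then zeros forever.

**The rule does not learn.** During the filters and during step 2, every stored feature is orthogonal to the rule's error, so (3) does nothing. In step 1, the updates lie in the span of $a$ and $z$ and do not increase the norm. Write $w'=w-\Delta a+\zeta z$. Since $a^\top w=|w|\sin p$,

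$$0\le|w|^2-|w'|^2=2\Delta|w|\sin p-\Delta^2-\zeta^2.$$

It follows that

$$\Delta\ge0,\qquad |w|^2-|w'|^2\le2p\Delta,\qquad |w'-w|\le2p. \tag{9}$$

Consider the potential $\Psi(w)=|w-(v^\top w)v|-v^\top w$. Because $\psi+p\le\pi/2$,

$$\Psi(w')\ge(v'-v)^\top w'=\Psi(w)+\Delta\big(\cos(\psi+p)+\sin(\psi+p)\big)\ge\Psi(w)+\Delta.$$

The potential starts at $-1$ and never exceeds $\sqrt2$. So the values of $\Delta$ sum to at most $1+\sqrt2$. By (9), $|w|^2\ge1-5p=1-\delta$ at all times. This proves the first assertion, and also shows that all the axes above are well defined.

**One fixed size learns.** Suppose first that $J$ stages were played. For $N=L$, the transfer matrix is within $p$ of the product of the projections onto the successive axes. In every stage, the axis of step 1 makes an angle $p$ with the preceding axis. Hence

$$\|M\|\le\cos^Jp+p\le\delta.$$

Otherwise the stages ended with $\psi>\pi/2-p$, so the final error satisfies $v^\top w\le p$. Before the last stage $v^\top w$ was nonnegative, so (9) gives $v^\top w\ge-2p$. Put $\hat w=w/|w|$. Since $|w|^2\ge1/2$, we get $|v^\top\hat w|\le3p$.

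For $N=1$, the limit of each gate between the filters is within $\kappa$ of a projection $I-zz^\top$ that fixes $v$. The whole transfer matrix is therefore within $2J\kappa+p=2p$ of $\hat w\hat w^\top vv^\top$. Hence $\|M\|\le5p=\delta$.

If the rule is deterministic, the entire interaction can be simulated beforehand, which gives a fixed stream. ∎

### C.2 aER is forgetful

Every $k$ rounds, once its buffer is full, aER (Liu and Zou, 2017, Algorithm 2) sums the absolute TD errors of its $n_{\rm old}$ oldest transitions. It enlarges the buffer by $k$ if this sum has increased or if $N=k$. Otherwise it shrinks the buffer and deletes the oldest $k$ transitions.

Suppose some transition is never discarded. Deletion is in order of age, so there are only finitely many deletions. From some time on, every check enlarges the buffer, and the sum over the same $n_{\rm old}$ transitions strictly increases. That sum is eventually at least some $c>0$.

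After a check in round $t$, the next update then has

$$q(e)\ge\frac{c^2}{n_{\rm old}(t+1)}.$$

Checks occur every $k$ rounds, so the sum of $q(e)$ over all updates diverges. By (4) this sum has finite expectation, so the event has probability zero. The argument also covers expected updates, which satisfy (2) by Jensen's inequality. ∎

## Appendix D. Asymptotic rates

**Proof of Theorem 4(a).** Take $h=1$, and let $a(\psi)=(-\sin\psi,\cos\psi)$. One period plays $a(\pi/3)$ for $n$ rounds, $a(\psi)$ for $n$ rounds, and $a(0)$ for $k$ rounds.

For $N=1$ the dynamics are deterministic. Let $X$ be the transfer matrix of the first $2n$ rounds. As $n\to\infty$,

$$X_{11}\to\tfrac12\cos(\psi-\pi/3)\cos\psi.$$

This limit is positive at $\psi=\pi/3$ and negative at $\psi=2\pi/3$. So we can fix $n$ and $\psi$ with $X_{11}=0$.

The period matrix is $\operatorname{diag}(1,c)X$, where $c=(1-\alpha)^{mk}$. Its trace and determinant have modulus at most $c$, so its spectral radius is at most $2\sqrt c$. Thus $\lambda(1)$ stays bounded away from zero as $k\to\infty$.

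The buffer matrix for $N=\infty$ is symmetric, with least eigenvalue $\mu\le2n/(2n+k)$. Therefore $\lambda(\infty)\le-m\ln(1-\alpha\mu)\to0$. ∎

Part (b) uses the following Cartan-type estimate.

**Lemma 4.** *Let $F$ be a polynomial with $F(0)=1$ and $|F|\le e^B$ on the unit disc. Let $\omega$ be uniform on an interval of length $l$ in $[-1/2,1/2]$. With probability at least $1-\delta/2$,*

$$-\ln|F(\omega)|\le4B+4B\ln\frac{64}{l\delta^2}.$$

*Proof.* Let $\omega_1,\dots,\omega_n$ be the zeros in $|\omega|<3/4$. Divide $e^{-B}F$ by their Blaschke factors to obtain $G$. Then $|G|\le1$ and $|G(0)|\ge e^{-B}(4/3)^n$, so $n\le4B$.

Harnack's inequality on the disc of radius $3/4$ gives $-\ln|G|\le5B$ on $|\omega|\le1/2$. Hence

$$-\ln|F(\omega)|\le4B+Y,\qquad Y=\sum_j\ln\frac2{|\omega-\omega_j|}.$$

If $n=0$ we are done. Otherwise, convexity gives

$$\mathbb E\,e^{Y/(2n)}\le\frac1n\sum_j\mathbb E\Big(\frac2{|\omega-\omega_j|}\Big)^{1/2}\le\frac4{\sqrt l},$$

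and Markov's inequality finishes the proof. ∎

**Proof of Theorem 4(b).** Let $\mu$ and $v$ be as in the proof of Theorem 1, for the unperturbed stream. Since $P\succeq I/2$, inequality (2) gives $\lambda(\infty)\ge m\alpha\mu/4$ after the perturbation.

*Reduction to a line.* The matrix $P$ is uniform in an operator-norm ball of radius $\sigma/2$ and dimension at most $d^2$. With probability at least $1-\delta/2$, it lies in the concentric ball scaled by $1-\delta/(2d^2)$. The chord through $P$ in the direction $vv^\top$ then has length at least $\delta\sigma/(2d^2)$. Condition on a chord at least this long. The matrix $P$ is uniform on it.

Pick $P_0$ on the chord, and let $y$ be the unit vector along $P_0^{-1/2}v$. The points of the chord can be written

$$P=P_0^{1/2}(I+\zeta yy^\top)P_0^{1/2}.$$

Since $1\le|P_0^{-1/2}v|^2\le2$, the parameter $\zeta$ is uniform on an interval in $[-1,1]$ of length at least $\delta\sigma/(2d^2)$.

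Let $A_k$ and $q_k$ now refer to size $N$ and the features $P_0^{1/2}\phi$. Over $T$ rounds, with $T$ a multiple of the period, we have $\alpha\sum_kq_k(y)\le m\alpha\mu T$. Define

$$F(\zeta)=y^\top\prod_k\big(I-\alpha(I+\zeta yy^\top)A_k\big)\,y,$$

with later factors on the left. On the chord, the product is conjugate to $\mathbb EM_T$ by $P_0^{-1/2}P^{1/2}$, so $|F(\zeta)|\le2\|M_T\|$. At $\zeta=-1$ the component along $y$ never changes, so $F(-1)=1$.

*Growth for complex $\zeta$.* Let $|\zeta+1|\le4$ and $e\in\mathbb C^d$, and put $g=\alpha|y^\top A_ke|$. Lemma 1 gives $g^2\le\alpha^2Hq_k(e)q_k(y)$. Also $|e-\alpha A_ke|^2\le|e|^2-\alpha q_k(e)$, by (2) and $\alpha\le1/2$. One factor of the product therefore maps $e$ to a vector $e^+$ with

$$|e^+|^2\le|e|^2-\alpha q_k(e)+10g|e|+25g^2\le\big(1+50\alpha Hq_k(y)\big)|e|^2.$$

The last step uses $10g|e|\le\alpha q_k(e)+25\alpha Hq_k(y)|e|^2$ and $\alpha q_k(e)\le|e|^2$. Thus $|F|\le e^B$ on this disc, where $B=25Hm\alpha\mu T$.

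*Conclusion.* Apply Lemma 4 in the variable $\omega=(\zeta+1)/4$. For each $T$, with probability at least $1-\delta$,

$$-\ln\|M_T\|\le\ln2+C'Hm\alpha\mu T\ln\frac{2d}{\sigma\delta},$$

where $C'$ is absolute. If $\lambda(N)$ exceeds the coefficient of $T$ on the right, this inequality fails for all large $T$. By Fatou's lemma that event has probability at most $\delta$. Combining this with $m\alpha\mu\le4\lambda(\infty)$ completes the proof. ∎
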